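\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsthm,mathtools,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DFA}{\mathsf{DFA}}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\nxt}{\mathsf{next}}

\title{Memory Analysis of Active Learning -- Forgetful Learners Against
Stateful Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the coalgebraic view of automata learning, both the learner and the teacher
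are state machines. We ask how many states they need. A learner with unlimited
memory is no worse off against a teacher with many states than against a
stateless one. We show that this changes as soon as the learner is too small to
hold a counterexample.

Let the hidden automaton have $n$ states over a fixed alphabet of $k\ge2$
letters, and let counterexamples have length at most $m$, where
$n^2\le m\le 2^{n^{1/6}}$. If a learner may read counterexamples and write
queries letter by letter, then $\CO(n\log n)$ bits of memory suffice to beat
every stateless teacher with polynomially many queries. Our main theorem is that
against stateful teachers, a deterministic learner needs $\Theta(m)$ bits. With
$m/60$ bits, the number of queries forced by honest teachers with $t$ states lies
between $t$ and $t\cdot\poly(n,m)$, for all $t$ up to $2^{\Omega(n^{1/4})}$.
Private coins bring the memory back down to $\CO(n\log m)$ bits.

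We also determine the size of learners in the usual game, where a query is sent
as a whole. There, polynomially many queries require $(1\pm o(1))\,m\log_2k$
bits, even with coins and a stateless teacher. If the length of counterexamples
is unbounded, then the smallest such learner has $2^{n^{(k-1\pm o(1))n}}$ states.
\end{abstract}

\maketitle

\section{Introduction}
Angluin~\cite{Angluin87} showed that a hidden deterministic finite automaton
(DFA) can be identified by a learner that has two ways of consulting a teacher:
\begin{enumerate}
\item A membership query reveals whether the automaton accepts a given word.
\item An equivalence query submits a hypothesis. The teacher either accepts it or
  picks a \emph{counterexample}, a word that the hypothesis misclassifies.
\end{enumerate}
Counterexamples that come from testing or monitoring can be much longer than the
automaton is large. For the number of queries this hardly matters, because the
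binary search of Rivest and Schapire~\cite{RS93} handles a counterexample of
length $m$ with $\CO(\log m)$ queries. The TTT algorithm~\cite{IHS14} also
ensures that the data it retains afterwards is only linear in the size of the
automaton. But these algorithms hold the entire counterexample while they analyse
it.

Wi\ss mann~\cite{Wissmann26} recently defined a learner as a coalgebra on a state
set $C$, and a teacher as a machine on a state set $T$, in order to verify query
bounds in Agda. In these definitions, everything a player remembers is part of
its state, including the counterexample under analysis. This suggests a question
about the two sets themselves: how large must $C$ be for a learner to win
quickly, and does the answer depend on the size of $T$?

We answer it for Wi\ss mann's \emph{whole-word} learners, whose state determines
their next query, and for \emph{streaming} learners, which can pass a
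counterexample into a query without storing it. Our contributions are as follows
(see also Table~\ref{tab:results}):
\begin{enumerate}
\item We show that the states of the teacher determine what a small streaming
  learner can achieve.
  \begin{enumerate}
  \item Against stateless teachers, $\CO(n\log n+\log m)$ bits and
    $\CO(n^2\log m)$ queries suffice for a DFA with $n$ states
    (Proposition~\ref{prop:search}).
  \item Every deterministic learner with $m/60$ bits is held up for $t$ queries
    by an honest teacher with $t$ states, where $t$ can be as large as
    $2^{\Omega(\sqrt{n/\log^3m})}$. This is our main Theorem~\ref{thm:main}.
  \item The dependence on $t$ is optimal up to a factor $\poly(n,m)$, and it
    disappears if the learner has private coins (Theorem~\ref{thm:trials}).
  \end{enumerate}
\item We show that whole-word learners cannot compress counterexamples by any
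  constant factor, even against stateless teachers (Theorem~\ref{thm:sharp}).
\item We show that for counterexamples of unbounded length, whole-word learners
  need doubly exponentially many states. Storing one bit for every candidate
  automaton is then optimal up to a factor $1+o(1)$ in the exponent
  (Corollary~\ref{cor:unbounded}).
\end{enumerate}
The lower bounds put no restriction on the size of hypotheses or on computation
time. All proofs are on paper; they have not been machine-checked.

\begin{table}[h]
\begin{tabular}{@{}lll@{}}
\toprule
Learner & Stateless teachers & All teachers\\
\midrule
streaming, deterministic & $\CO(n\log n)$ & $\Theta(m)$\\
streaming, randomized & $\CO(n\log n)$ & $\CO(n\log m)$\\
whole-word, either kind & $(1\pm o(1))\,m\log k$ & $(1\pm o(1))\,m\log k$\\
\bottomrule
\end{tabular}
\caption{Bits of memory for learning with $\poly(n,m)$ queries, where
$n^2\le m\le2^{n^{1/6}}$}
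\label{tab:results}
\end{table}

\section{Key Ideas \& Asking Twice}
We first explain informally why the teacher's states matter. Suppose that the
teacher is honest: it has fixed an automaton and never lies about it. Then its
state can only influence which counterexample it picks.

\begin{observation}
A learner with unlimited memory can cache all answers, so it never needs to
repeat a query. A play without repeated queries against an honest teacher is also
a play against some stateless honest teacher.
\end{observation}

A small learner does have a reason to ask twice. A stateless teacher answers the
same hypothesis with the same counterexample, so it serves as read-only storage.
In each step of the binary search, the learner fetches the counterexample again,
replaces a prefix, and passes the result on as a membership query. A stateful
teacher can spoil this search by changing the counterexample.

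\begin{quote}\itshape
Can a teacher defeat every small learner in this way, while giving only correct
answers about one fixed automaton?
\end{quote}

The teacher has to prevent two kinds of leak. The first is the part of the
counterexample that the learner remembers. Our automaton cuts its input into
segments and uses secret hash functions to give each segment a colour $+1$, $-1$,
or $0$. Almost all segments have colour $0$. A word is accepted if the sum of its
colours is far from zero. Many words drive a small learner into the same state,
and among them the teacher can almost always find an accepted one. So the
learner's next state can be fixed before the automaton is chosen.

The second leak is the answer to a membership query for a modified
counterexample. If the learner knew how much modification the counterexample
tolerates, it could modify just enough to make the answer informative. We
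therefore use two different thresholds, a lenient one for positive sums and a
strict one for negative sums. If the learner is going to modify few segments, the
teacher supplies a word with positive sum, and the answer is `yes'. If it is
going to modify many, the teacher supplies a word with negative sum, and the
answer is `no'. Both answers are known in advance. The learner would need to try
two modifications of the same word, and it is too small for that.

\section{Learners, Teachers, and Their Sizes}
\begin{notation}
We fix the alphabet $A=\{0,\dots,k-1\}$ with $k\ge2$. Hidden constants may depend
on $k$. We write $[j]=\{1,\dots,j\}$, $\log=\log_2$, and $X+Y$ for disjoint
union. For $M\in\DFA$, the bit $M(w)$ tells whether $M$ accepts $w$. We always
assume $n,m\ge2$, and we call $(n,m)$ \emph{moderate} if
$n^2\le m\le2^{n^{1/6}}$.
\end{notation}

Teachers and whole-word learners are those of~\cite{Wissmann26} for the DFA game,
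with a trivial result type.

\begin{definition}
A \emph{teacher} is a set $T$ with an initial state and maps
\[
  \MQ\colon T\times A^*\to 2\times T,
  \qquad
  \EQ\colon T\times\DFA\to 1+A^*\times T.
\]
It is \emph{stateless} if $|T|=1$. It is \emph{honest for $M$} if, in every
state, it answers the membership query $w$ with $M(w)$, accepts every hypothesis
equivalent to $M$, and answers every other hypothesis $H$ with a word $w$ such
that $H(w)\ne M(w)$.
\end{definition}

\begin{definition}
A \emph{whole-word learner} is a set $C$ with an initial state $q_0$ and a map
\[
  c\colon C\to A^*\times C^2+\DFA\times C^{A^*},
\]
which gives, for each state, a query and a successor for each possible response.
\end{definition}

\begin{definition}\label{def:streaming}
A \emph{streaming learner} is a set $C$ with an initial state $q_0$ and a map
\[
  c\colon C\to
  \underbrace{C^{A+1}}_{\text{read}}+
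  \underbrace{A\times C}_{\text{write}}+
  \underbrace{C^2}_{\text{ask}}+
  \underbrace{\DFA\times C}_{\text{guess}}.
\]
It talks to the teacher through two initially empty words, the \emph{inbox} and
the \emph{outbox}, which are not part of its state:
\begin{itemize}
\item \emph{read} removes the first letter of the inbox and branches on it, or on
  the inbox being empty;
\item \emph{write} appends a letter to the outbox;
\item \emph{ask} submits the outbox as a membership query, empties it, and
  branches on the answer;
\item \emph{guess} submits an equivalence query. If a counterexample is returned,
  it replaces the inbox, and the outbox is emptied.
\end{itemize}
Only ask and guess count as queries.
\end{definition}

Learners of both kinds are deterministic unless we call them \emph{randomized}. A
randomized learner has a further summand $C^2$, in which it branches on a fair
coin that the teacher does not see.

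\begin{definition}\label{def:wins}
A learner \emph{wins $(n,m)$ with $S$ bits and $Q$ queries} against a class of
teachers if there is $C'\subseteq C$ with $|C'|\le2^S$ such that the following
holds for every teacher in the class that is honest for a DFA with at most $n$
states:
\begin{enumerate}
\item one of the first $Q$ queries is an equivalence query that is accepted or is
  answered with a word longer than $m$, and
\item all states of the learner, up to the one posing that query, lie in $C'$.
\end{enumerate}
For a randomized learner, this must hold with probability at least $2/3$. We
allow $m=\infty$.
\end{definition}

\begin{remark}
Condition (1) treats $m$ as in~\cite[Sec.~5.1]{Wissmann26}: a longer
counterexample releases the learner from its obligation. Our learners know
neither $n$ nor $m$, and our lower bounds hold even if they know both. In a lower
bound, the teacher has to depend on the learner, because any fixed honest teacher
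loses to a learner with one state.
\end{remark}

\subsection{Proving Upper Bounds on Memory}
We eliminate candidate targets of transitions, as $L^\#$ does~\cite{VGRW22}, but
we discard the evidence for each elimination. Let $M$ be the hidden DFA, and
write $u\equiv u'$ if $M(uv)=M(u'v)$ for all $v\in A^*$.

\begin{definition}
A \emph{draft} consists of words $u_1,\dots,u_j$, the bits $M(u_i)$, and a map
$\nu\colon[j]\times A\to[j]$. Here $u_1$ is empty and every other $u_i$ extends
an earlier word by one letter. The \emph{hypothesis} of the draft has states
$[j]$, initial state $1$, and transitions $\nu$, and it accepts in $i$ iff
$M(u_i)=1$. The draft is \emph{sound} if the $u_i$ are pairwise inequivalent and
$u_ia\not\equiv u_l$ whenever $l<\nu(i,a)$. A transition $(i,a)$ is \emph{wrong}
if $u_ia\not\equiv u_{\nu(i,a)}$.
\end{definition}

The draft with $j=1$ is sound. To \emph{advance} $(i,a)$, we increase $\nu(i,a)$
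by one. If it becomes $j+1$, we append $u_{j+1}:=u_ia$, query $M(u_{j+1})$, and
let all transitions of the new state point to $1$. Advancing a wrong transition
preserves soundness. A sound draft has $j\le n$, so it takes $\CO(n\log n)$ bits,
and a learner that only advances wrong transitions does so at most $kn^2$ times.

Wrong transitions are found using the words of Rivest and Schapire~\cite{RS93}.
Let $w$ be a counterexample to the hypothesis $H$. For $0\le i\le|w|$, obtain
$h_i$ from $w$ by replacing the first $i$ letters with $u_l$, where $l$ is the
state that $H$ reaches on these letters. Put $\beta_i=1$ if $M(h_i)\ne H(w)$ and
$\beta_i=0$ otherwise. Let $e_i$ be the transition that $H$ takes on the $i$th
letter. Directly from the definitions,
\begin{equation}\label{eq:hybrid}
  \beta_0=1,\qquad \beta_{|w|}=0,\qquad
  \beta_{i-1}=\beta_i\ \text{ unless $e_i$ is wrong.}
\end{equation}
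A streaming learner obtains $\beta_i$ by a \emph{probe at $i$}. It guesses $H$,
reads $i$ letters, writes $u_l$, copies the rest of the inbox to the outbox, and
asks. Meanwhile it runs $H$ on $w$ and counts the letters. A probe takes two
queries and $\CO(\log n+\log m)$ additional bits.

\begin{proposition}\label{prop:search}
There are learners that win every $(n,m)$ with $\CO(n^2\log m)$ queries and
\begin{enumerate}
\item $m\log k+\CO(n\log n+\log m)$ bits against all teachers (whole-word or
  streaming);
\item $\CO(n\log n+\log m)$ bits against stateless teachers (streaming).
\end{enumerate}
\end{proposition}
\begin{proof}
Submit the hypothesis of the current draft, find $i$ with
$\beta_{i-1}\ne\beta_i$ by binary search, advance $e_i$, and repeat. By
\eqref{eq:hybrid}, the draft stays sound. In (1), the learner stores $w$ during
the search. In (2), it uses probes, all of which receive the same $w$.
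\end{proof}

\subsection{Fingerprints of Long Words}\label{sec:fingerprints}
The lower bounds need small automata that notice almost every change to a long
word. Given $m$ and integers $r,b\ge1$, put
\[
  d=\lceil\log_km\rceil,\qquad B=b(d+1),\qquad
  R=\left\lfloor\frac{m/r-1}{(b+1)(d+1)}\right\rfloor.
\]
A \emph{record} is a word $1xy$ with \emph{address} $x\in A^d$ and $y\in A^B$. A
\emph{segment} is a sequence of records followed by the letter $0$. A word $z$ is
\emph{well-formed} if it is a concatenation $z_1\cdots z_r$ of exactly $r$
segments. This decomposition is unique.

Let $Y$ be the set of segments with $R$ records whose addresses are the first $R$
words of $A^d$, in order. The words in $Y^r$ have a common length of at most $m$,
and $|Y|=k^{BR}$. If $b$ is fixed and $r\le\sqrt m$, then
\begin{equation}\label{eq:rate}
  \log|Y^r|=\Big(\frac b{b+1}-o(1)\Big)\,m\log k.
\end{equation}
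Given a constant $\eta>0$, let $p$ be the least prime with
$p\ge\max(k,(d+1)/\eta)$. To every segment $s$ we assign the following polynomial
over $\mathbb F_p$ in variables $X_{i,a}$ and $Z_l$:
\[
  P_s=\sum_{\text{records }1xy\text{ of }s}
  X_{1,x_1}\cdots X_{d,x_d}\cdot(y_1Z_1+\dots+y_BZ_B).
\]
For $w\in Y^r$ and well-formed $z$, the \emph{agreement} $\ag(z,w)$ is the number
of $j$ with $P_{z_j}=P_{w_j}$. For all other $z$, we put $\ag(z,w)=0$.

\begin{lemma}\label{lem:finger}
Let $b$ and $\eta$ be constants.
\begin{enumerate}
\item For every word $z$ and $0\le a\le r$, at most $2^r|Y|^a$ words $w\in Y^r$
  have $\ag(z,w)\ge r-a$.
\item If $P_s\ne P_{s'}$, then $P_s(\alpha)=P_{s'}(\alpha)$ has probability at
  most $\eta$ for a uniformly random point $\alpha$. This applies to any two
  distinct $s,s'\in Y$.
\item For every $\alpha$, an automaton with $\CO(\log^3m)$ states can read a
  segment $s$, detect its end, and compute $P_s(\alpha)$.
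\end{enumerate}
\end{lemma}
\begin{proof}
Distinct addresses contribute distinct monomials, and $p\ge k$. So $s\mapsto P_s$
is injective on $Y$. For (1), choose $r-a$ agreeing positions, where $z$ then
determines $w$, and choose the other $a$ segments freely. For (2), we use the
Schwartz--Zippel lemma~\cite{Schwartz80}: a nonzero polynomial of degree at most
$d+1$ over $\mathbb F_p$ vanishes on at most a fraction $(d+1)/p$ of all points.
For (3), the automaton keeps its position in the current record, the product for
the current address, and the running sum. These take $\CO((d+B)p^2)$ values, and
$p=\CO(d)$.
\end{proof}

\section{Case Study: Streaming Learners}
\subsection{A Teacher That Counts}
\begin{theorem}[Lower bound]\label{thm:main}
There is $\gamma>0$ such that the following holds for all moderate $(n,m)$ with
$n$ large enough, and all integers $1\le t\le2^{\gamma\sqrt{n/\log^3m}}$. No
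deterministic streaming learner wins $(n,m)$ with $m/60$ bits and $t$ queries
against the teachers with at most $t$ states.
\end{theorem}

The proof occupies this subsection. The teacher will use its state only to count
equivalence queries.

\paragraph{Parameters}
Fix an integer $K$ so large that $\rho:=20/K$ satisfies
$42^{26}\cdot3\rho\le1/2$. We use Section~\ref{sec:fingerprints} with
\[
  b=1,\qquad \eta=2^{-28}K^{-2},\qquad r=26g,\qquad
  g=\Big\lfloor\gamma_0\sqrt{n/\log^3m}\Big\rfloor,
\]
where the constant $\gamma_0>0$ is chosen below. Since $(n,m)$ is moderate, $g$
tends to infinity with $n$. With $\gamma=\gamma_0/4$ we thus have $t\le2^{g/3}$.
Moreover $r=\CO(m^{1/4})$, so \eqref{eq:rate} gives $\log|Y|=\Omega(m^{3/4})$
and, for large $n$,
\begin{equation}\label{eq:large}
  |Y|^g\ge2^{m/60},\qquad
  |Y|\ge4(t+1)^3(m+1)2^r,\qquad
  |Y|>8(K+1)^r.
\end{equation}
Suppose that some learner wins as in the theorem. Redirecting all transitions that
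leave $C'$ to $q_0$ does not affect Definition~\ref{def:wins}. So we may assume
that $|C|\le|Y|^g$.

\paragraph{The hidden automaton}
Independently for each $j\in[r]$, choose a uniformly random point $\alpha_j$ and
a random map $\varphi_j\colon\mathbb F_p\to\{+1,-1,0\}$. The values of
$\varphi_j$ are independent, and each equals $+1$ with probability $\rho$ and
$-1$ with probability $\rho$. The \emph{colour} of a segment $s$ at position $j$
is $\chi_j(s)=\varphi_j(P_s(\alpha_j))$. For well-formed $z$, let
$\score(z)=\sum_j\chi_j(z_j)$. The random DFA $M$ accepts $z$ iff $z$ is
well-formed and
\[
  \score(z)\ge16g\qquad\text{or}\qquad\score(z)\le-22g.
\]
It keeps track of $j$, the partial score, and the fingerprint of the current
segment. By Lemma~\ref{lem:finger}(3), this takes $\CO(r^2\log^3m)$ states, which
is at most $n$ if $\gamma_0$ is small enough.

Let $\sigma\in\{+1,-1\}$, let $s,s'$ be segments with $P_s\ne P_{s'}$, and let
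$s_1,\dots,s_K\in Y$ be distinct. Conditioning on $\alpha_j$ and using
Lemma~\ref{lem:finger}(2), we obtain
\begin{align}
  &\Pr[\chi_j(s)=\sigma]=\rho,\qquad
  \Pr[\chi_j(s)=\sigma\text{ and }\chi_j(s')\ne0]
  \le\rho(\eta+2\rho)\le\rho\cdot3\rho,\label{eq:pair}\\
  &\Pr[\chi_j(s_i)\ne\sigma\text{ for all }i\in[K]]
  \le K^2\eta+(1-\rho)^K\le2^{-28}+e^{-20}\le2^{-27}.\label{eq:miss}
\end{align}
Every accepted word has at least $g$ segments of nonzero colour. So for every
fixed word $z$,
\begin{equation}\label{eq:fixed}
  \Pr[M(z)=1]\le2^r(2\rho)^g\le2^{-g}.
\end{equation}

\paragraph{Episodes}
An \emph{episode from $(q,w)$} starts the learner in state $q$, with inbox $w$
and an empty outbox, and supplies answers to its membership queries. It stops
when $t$ membership queries have been answered or when the learner reaches a
guess state, whichever comes first. In the latter case, its \emph{outcome} is
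that guess state. In the former case, or if it never stops, its outcome is
$\bot$.

Fix $q\in C$. For $w\in Y^r$, the \emph{scripted episode} from $(q,w)$ answers
`yes' to the first query $z$ with $\ag(z,w)\ge21g$, if there is one, and `no' to
all other queries. It does not depend on $M$. The \emph{sign} of $w$ is $+1$ if a
`yes' occurs and $-1$ otherwise. We call $w$ \emph{tame} if at most one query $z$
of its scripted episode has $\ag(z,w)\ge15g$, counting repeated queries
separately.

\begin{lemma}\label{lem:tame}
For every $q$, at least half of the words in $Y^r$ are tame.
\end{lemma}
\begin{proof}
Let $w$ not be tame, and let $i<i'$ be the numbers of two queries with agreement
at least $15g$. Let $i_0$ be the number of the query answered `yes', or $0$ if
there is none. Then $i_0$ determines all answers. Each half of $w$ has $13g$
segments.

If the learner has read nothing of the second half when it asks query $i$, then
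this query is determined by $i_0$, $i$, and the first half of $w$. Otherwise,
just after query $i$, the inbox is a suffix of the second half and the outbox is
empty. Then query $i'$ is determined by $i_0$, $i$, $i'$, the second half of $w$,
and the length of the inbox and the learner's state at that moment.

Hence there is a set of at most $2(t+1)^3(m+1)\,|C|\,|Y|^{13g}$ words such that
every $w$ that is not tame has agreement at least $15g=r-11g$ with one of them.
By Lemma~\ref{lem:finger}(1) and \eqref{eq:large}, the number of such $w$ is at
most
\[
  2(t+1)^3(m+1)\,|Y|^{g}\,|Y|^{13g}\cdot2^r|Y|^{11g}
  \le\tfrac12|Y|^{25g+1}\le\tfrac12|Y|^r.\qedhere
\]
\end{proof}

Next we show that within any large set of words, the teacher has many choices at
almost every position. A \emph{tree} is a nonempty subset of $Y^r$ in whose
prefix tree, over the alphabet $Y$, every inner node has either exactly one child
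(it is \emph{thin}) or exactly $K$ children (it is \emph{thick}). The following
count is in the style of Sauer's lemma~\cite{Sauer72}.

\begin{lemma}\label{lem:tree}
Every $W\subseteq Y^r$ with $|W|>(K+1)^r|Y|^{r-g-1}$ contains a tree with at most
$g$ thin nodes on each path.
\end{lemma}
\begin{proof}
In this proof, $r\ge0$ and $g\ge-1$ are arbitrary. Let $f(r,g)$ be the largest
size of a set without such a tree. We show $f(r,g)\le(K+1)^r|Y|^{r-g-1}$ by
induction on $r$. The bound holds for $f(r,-1)=|Y|^r$, and for $f(0,g)=0$ when
$g\ge0$.

Let $r\ge1$ and $g\ge0$, and let $W$ contain no such tree. Consider the sets
$W_s=\{v\mid sv\in W\}$ for $s\in Y$. None of them contains a tree with at most
$g-1$ thin nodes per path, since we could add a thin root. Fewer than $K$ of them
contain a tree with at most $g$ thin nodes per path, since we could join $K$ such
trees by a thick root. Therefore
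\[
  |W|\le K\cdot f(r-1,g-1)+|Y|\cdot f(r-1,g)\le(K+1)^r|Y|^{r-g-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:episode}
Let $\hat q$ be a guess state, with hypothesis $H$ and successor $q$. There is an
outcome $\nxt(\hat q)\in C+\{\bot\}$, not depending on $M$, such that the
following holds with probability at least $1-(t+1)2^{-g}$. There is $w\in Y^r$
with $H(w)\ne M(w)$ such that the episode from $(q,w)$, answered according to
$M$, has outcome $\nxt(\hat q)$.
\end{lemma}
\begin{proof}
Suppose first that $H$ accepts some $w\in Y^r$. Fix such a word, and let
$\nxt(\hat q)$ be the outcome of the episode from $(q,w)$ in which all answers
are `no'. By \eqref{eq:fixed}, $M$ rejects $w$ and all queries of this episode
with the required probability.

Now suppose that $H$ rejects all of $Y^r$. Classify the tame words by their sign
and by the outcome of their scripted episode. By Lemma~\ref{lem:tame} and
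\eqref{eq:large}, some class has size at least
\[
  \frac{|Y|^r}{4(|C|+1)}\ge\frac{|Y|^{r-g}}8>(K+1)^r|Y|^{r-g-1}.
\]
Let $\sigma$ be its sign and $\nxt(\hat q)$ its outcome. Fix a tree in this class
as in Lemma~\ref{lem:tree}, and order the children of each node. None of these
choices depends on $M$.

\emph{Choosing the counterexample.}
Given $M$, we walk from the root to a leaf $w$, choosing the segment $w_j$ in step
$j$. At a thin node we take the only child. At a thick node we take the first
child $s$ with $\chi_j(s)=\sigma$. If there is none, we call the step a
\emph{miss} and take the first child. We bound the probabilities of two bad
events.

\emph{First bad event: there are at least $g$ misses.}
The node at which step $j$ starts depends only on $\chi_1,\dots,\chi_{j-1}$.
Conditioned on these, step $j$ is a miss with probability at most $2^{-27}$ by
\eqref{eq:miss}. A union bound over all sets of $g$ steps gives probability at
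most $2^r2^{-27g}=2^{-g}$.

\emph{Second bad event: some well-formed query $z$ of the scripted episode of $w$
has at least $g$ positions $j$ with $P_{z_j}\ne P_{w_j}$ and $\chi_j(z_j)\ne0$.}
Since $w$ and its queries depend on $M$, we sum over all possible walks. Describe
a walk by $\tau\in([K]+\{*\})^r$, where $\tau_j=*$ if step $j$ starts at a thin
node or is a miss, and $\tau_j$ is the number of the chosen child otherwise. Let
$|\tau|$ be the number of entries different from $*$. The description $\tau$
determines $w$, and hence the at most $t$ queries of its scripted episode.

Fix $\tau$, a well-formed such query $z$, and a set $D$ of $g$ positions with
$P_{z_j}\ne P_{w_j}$. If the walk is $\tau$ and $(z,D)$ witnesses the bad event,
then $\chi_j(w_j)=\sigma$ whenever $\tau_j\ne*$, and $\chi_j(z_j)\ne0$ whenever
$j\in D$. These are conditions on fixed segments, and the $\chi_j$ are
independent. By \eqref{eq:pair}, they hold with probability at most
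$\rho^{|\tau|}(3\rho)^g$. So the second bad event has probability at most
\[
  t\,2^r(3\rho)^g\sum_\tau\rho^{|\tau|}
  \le t\,2^r(3\rho)^g(1+K\rho)^r
  =t\,(42^{26}\cdot3\rho)^g\le t\,2^{-g}.
\]

\emph{Without bad events, the script is truthful.}
All but at most $2g$ segments of $w$ have colour $\sigma$. So
$\sigma\cdot\score(w)\ge22g$, and $M$ accepts $w$ for either value of $\sigma$.
Thus $w$ is a counterexample to $H$.

Let $z$ be a query of the scripted episode of $w$. If $z$ is not well-formed,
then both the script and $M$ answer `no'. Otherwise, the agreeing positions
contribute between $\ag(z,w)-4g$ and $\ag(z,w)$ to $\sigma\cdot\score(z)$. The
other positions contribute at most $g$ in absolute value. Hence
\[
  \ag(z,w)-5g\ \le\ \sigma\cdot\score(z)\ \le\ \ag(z,w)+g.
\]
There are three cases.
\begin{itemize}
\item $\sigma=-1$. The script answers `no', and $\ag(z,w)<21g$. So
  $-22g<\score(z)\le5g$, and $M$ rejects $z$.
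\item $\sigma=+1$ and the script answers `yes'. Then $\ag(z,w)\ge21g$. So
  $\score(z)\ge16g$, and $M$ accepts $z$.
\item $\sigma=+1$ and the script answers `no'. Another query is answered `yes'
  and $w$ is tame, so $\ag(z,w)<15g$. Thus $-5g\le\score(z)<16g$, and $M$ rejects
  $z$.
\end{itemize}
So the episode answered according to $M$ is the scripted one, whose outcome is
$\nxt(\hat q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat q_1$ be the outcome of the episode from $q_0$ with empty inbox in which
all answers are `no'. By \eqref{eq:fixed}, these answers agree with $M$ except
with probability at most $t2^{-g}$. Put $\hat q_{i+1}=\nxt(\hat q_i)$ for
$i=1,\dots,t$, stopping early if $\bot$ occurs. This sequence does not depend on
$M$. For large $n$ we have $(t+1)^22^{-g}<1$. So there is one $M$ for which the
initial answers are correct and Lemma~\ref{lem:episode} provides a word $w_i$ for
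every guess state $\hat q_i$ with $i\le t$.

Let $T=[t]$ with initial state $1$. The teacher answers membership queries
according to $M$ without changing its state. In state $i$, it answers an
equivalence query with $w_i$ if this word is defined and is a counterexample, and
in some fixed honest way otherwise. After giving a counterexample, it moves to
state $\min(i+1,t)$. This teacher is honest for $M$.

By induction, the learner's $i$th guess is made in state $\hat q_i$ and is
answered with $w_i$, which has length at most $m$. This continues for $t$ guesses
unless an outcome $\bot$ occurs first. In that case the learner has spent $t$
membership queries or never poses another query. In no case does it win within $t$
queries.
\end{proof}

\subsection{Private Coins and Small Teachers}
Theorem~\ref{thm:main} needs both a deterministic learner and a teacher with many
states. Otherwise, the learner can replace the binary search with statistics over
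many different counterexamples.

\begin{theorem}\label{thm:trials}\leavevmode
\begin{enumerate}
\item There is a randomized streaming learner that wins every $(n,m)$ against all
  teachers with $\CO(n\log(nm))$ bits and $\poly(n,m)$ queries.
\item For every $t$, there is a deterministic streaming learner that wins every
  $(n,m)$ against the teachers with at most $t$ states with $\CO(n\log(nmt))$
  bits and $t\log(2t)\cdot\poly(n,m)$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
The learner keeps a draft and a length estimate $\mu$, initially $1$. Let $N$ be
the number of transitions of the draft. A \emph{phase} starts with one counter
per transition, set to $0$, and consists of $L$ trials, with $L$ specified below.

A \emph{trial} has a parameter $(i,\sigma)\in[\mu]\times\{+1,-1\}$. It performs a
probe at $i-1$ if $\sigma=+1$, and at $i$ if $\sigma=-1$. Let $w$ be the
counterexample received in this probe.
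\begin{itemize}
\item If $|w|>\mu$, the phase is abandoned and $\mu$ is doubled.
\item If $|w|<i$, the probe is dropped and no counter changes.
\item Otherwise, the counter of $e_i$ changes by $\beta_{i-1}$ if $\sigma=+1$,
  and by $-\beta_i$ if $\sigma=-1$.
\end{itemize}
After $L$ trials, the learner advances the first transition whose counter is
maximal. The phase \emph{errs} if this transition is not wrong. As long as no
phase errs and no counterexample is longer than $m$, we have $N\le kn$ and
$\mu\le2m$, and there are $\CO(n^2+\log m)$ phases.

Suppose that the parameters are independent and uniform. The word $w$ of a trial
is determined by the play before that trial, so it is independent of the trial's
parameter. Let $|w|\le\mu$. By \eqref{eq:hybrid}, the counter of a transition
that is not wrong has expected change $0$, while the sum of all counters has
expected change
\[
  \frac1{2\mu}\sum_{i=1}^{|w|}(\beta_{i-1}-\beta_i)=\frac1{2\mu}.
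\]
If the phase errs, then the final sum is below $L/(4\mu)$, or the counter of some
transition that is not wrong is at least $L/(4\mu N)$.

We use the Azuma--Hoeffding inequality~\cite{Hoeffding63}: a sum of $L$ adapted
random variables with values in $[-1,1]$ deviates from the sum of their
conditional expectations by at least $\lambda$, in a given direction, with
probability at most $\exp(-\lambda^2/(2L))$. Counting all changes in an abandoned
phase as $0$ from the moment it is abandoned, we get
\begin{equation}\label{eq:err}
  \Pr[\text{the phase errs}]\le(N+1)\exp\Big(-\frac{L}{32\mu^2N^2}\Big).
\end{equation}

For (1), the learner draws the parameters with its coins, which is possible
because $\mu$ is a power of two. In phase number $f$ it uses
$L=\lceil32\mu^2N^2\ln(6f^2(N+1))\rceil$. The probability that some phase errs is
at most $\sum_f1/(6f^2)<1/3$.

For (2), fix a phase. The teacher's state at the start of a trial and the
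parameter determine the teacher's state after the trial. They also determine the
effect of the trial, for which there are at most $3N+1$ possibilities. Whether a
given sequence of parameters makes the phase err depends only on this table, the
teacher's state at the start of the phase, and the set of wrong transitions. The
number of such triples is at most
\[
  F=\big(t(3N+1)\big)^{2\mu t}\cdot t\cdot2^N.
\]
Let $L$ be the least integer above $32\mu^2N^2\ln((N+1)F)$, so that
$L=\CO(\mu^3N^3t\log(2t))$. By \eqref{eq:err} and a union bound, some sequence of
$L$ parameters errs for none of the triples that arise from a sound draft and an
honest teacher. We fix one such sequence for each $(\mu,N)$. It is part of the
map $c$, and the state only holds the number of the current trial.

In both cases, the state consists of the draft, the counters, and $\CO(1)$ further
numbers of $\CO(\log(nmL))$ bits each. This gives the stated bounds.
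\end{proof}

\begin{corollary}
Let $(n,m)$ be moderate with $n$ large enough, and consider deterministic
streaming learners.
\begin{enumerate}
\item To win with $\poly(n,m)$ queries against all teachers, $\Theta(m)$ bits are
  necessary and sufficient.
\item For $t\le2^{\gamma n^{1/4}}$, the least number of queries with which $m/60$
  bits suffice against the teachers with at most $t$ states lies between $t$ and
  $t\cdot\poly(n,m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\sqrt{n/\log^3m}\ge n^{1/4}$, and $2^{\gamma n^{1/4}}$ eventually exceeds
every polynomial in $n$ and $m$. So both lower bounds follow from
Theorem~\ref{thm:main}. The upper bounds are Proposition~\ref{prop:search}(1) and
Theorem~\ref{thm:trials}(2), where the latter uses $\CO(n^{5/4})\le m/60$ bits.
\end{proof}

\section{Case Study: Whole-Word Learners}
We return to the learners of~\cite{Wissmann26}. With $2^S$ states, such a learner
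has at most $2^S$ different queries available. The teacher can therefore choose a
counterexample that resembles none of them, and it can safely repeat this
counterexample.

\begin{lemma}\label{lem:repertoire}
Let $W$ be a finite set of words of length at most $m$. For each $w\in W$, let
$M_w$ be a random DFA with at most $n$ states that always accepts $w$. Suppose
that for every word $z$, at most $J$ words $w\in W$ satisfy
$\Pr[M_w(z)=1]>1/(2Q)$. If a randomized whole-word learner wins $(n,m)$ with $S$
bits and $Q$ queries against stateless teachers, then $2^SJ\ge|W|$.
\end{lemma}
\begin{proof}
For a hypothesis $H$ that accepts some word of $W$, let $z_H$ be the
lexicographically first such word. To each state $q\in C'$, assign at most one
word $z_q$: the word of its membership query, or $z_H$ if it submits $H$ and
$z_H$ is defined. If $2^SJ<|W|$, then there is $w\in W$ with
$\Pr[M_w(z_q)=1]\le1/(2Q)$ for all these words.

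Consider the play in which all membership queries are answered `no', and a
hypothesis $H$ is answered with $z_H$ if this is defined and with $w$ otherwise.
Follow it for $Q$ queries or until the learner leaves $C'$. This play depends on
the learner's coins but not on $M_w$. So with probability at least $1/2$, $M_w$
rejects $z_q$ for all states $q$ that pose these queries.

Define a stateless honest teacher for $M_w$ that gives the above answer whenever
it is correct, and some fixed correct answer otherwise. With probability at least
$1/2$, it produces the same play, in which the learner does not win. So for some
value of $M_w$, the learner wins with probability at most $1/2$, a contradiction.
\end{proof}

\subsection{Counterexamples of Bounded Size}
The leading term $m\log k$ in Proposition~\ref{prop:search}(1) is optimal,
including its constant.

\begin{theorem}\label{thm:sharp}
For every $\epsilon>0$ there is $\gamma>0$ such that the following holds for all
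moderate $(n,m)$ with $n$ large enough. If a randomized whole-word learner wins
$(n,m)$ against stateless teachers with $S$ bits and
$Q\le2^{\gamma n/\log^3m}$ queries, then $S\ge(1-\epsilon)\,m\log k$.
\end{theorem}
\begin{proof}
Use Section~\ref{sec:fingerprints} with $b=\lceil3/\epsilon\rceil$, $\eta=1/2$,
and $r=bg$, where $g=\lceil\gamma n/\log^3m\rceil$. Let $W=Y^r$. For independent
uniform points $\alpha_1,\dots,\alpha_r$, let $M_w$ accept the well-formed words
$z$ with $P_{z_j}(\alpha_j)=P_{w_j}(\alpha_j)$ for all $j$. This takes
$\CO(r\log^3m)$ states, which is at most $n$ if $\gamma$ is small enough.

If $\ag(z,w)<r-g$, then $\Pr[M_w(z)=1]\le2^{-g-1}\le1/(2Q)$. By
Lemma~\ref{lem:finger}(1), we can apply Lemma~\ref{lem:repertoire} with
$J=2^r|Y|^g$. Together with \eqref{eq:rate}, this gives
\[
  S\ge\Big(1-\frac1b\Big)\log|Y^r|-r
  =\Big(\frac{b-1}{b+1}-o(1)\Big)m\log k\ge(1-\epsilon)\,m\log k.\qedhere
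\]
\end{proof}

\subsection{Counterexamples of Unbounded Size}
The required memory cannot grow with $m$ forever, because there are only finitely
many DFAs with $n$ states. It does grow until it is almost as large as their
number. To show this, we use entire transition tables as addresses.

\begin{theorem}\label{thm:unbounded}
Let $m$ be finite, and let $L=\lceil\log Q\rceil+4$ and $\ell=n-2L-8\ge1$. If a
randomized whole-word learner wins $(n,m)$ against stateless teachers with $S$
bits and $Q$ queries, then
\[
  S\ge\frac N{2Q},\qquad\text{where }
  N=\min\Big(\ell^{(k-1)\ell},\ \Big\lfloor\frac m{3kn^2}\Big\rfloor\Big).
\]
\end{theorem}
\begin{proof}
We may assume $N\ge1$. Let $X$ be a set of $N$ maps
$f\colon[\ell]\times(A\setminus\{0\})\to[\ell]$, and let $V=\{00,01\}^L$. For
$f\in X$ and $v\in V$, define the \emph{entry}
\[
  E(f,v)=111\cdot
  \prod_{(i,a)}\big(0^{\ell+1-i}\,a\,0^{f(i,a)}\,1\,0^{\ell+1}\,1\big)
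  \cdot1\,v\,0,
\]
where the arguments $(i,a)$ of $f$ are taken in a fixed order. An entry has length
at most $3kn^2$, and $111$ occurs in it only at the beginning. For
$\theta\colon X\to V$, let $w_\theta$ be the concatenation of the entries
$E(f,\theta(f))$ for all $f\in X$, in a fixed order. Let $W$ be the set of these
$|V|^N$ words.

The DFA $M_{f,v}$ has three waiting states that count consecutive letters $1$,
and it starts with count $0$. The third consecutive $1$ leads to the last of the
states $\lambda_0,\dots,\lambda_{\ell+1}$. With a further state $o$, there are
transitions
\[
  \lambda_i\xrightarrow{0}\lambda_{i-1}\ \ (i\ge1),\qquad
  \lambda_i\xrightarrow{a}\lambda_{f(i,a)}\ \ (i\in[\ell],\,a\ne0),\qquad
  \lambda_0\xrightarrow{1}o,\qquad
  o\xrightarrow{0}o,\qquad
  o\xrightarrow{1}\lambda_{\ell+1}.
\]
From $\lambda_{\ell+1}$, the letter $1$ leads into a chain of $2L$ states that
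compares the next $2L$ letters with $v$. The chain leads to an accepting sink if
they match, and to a rejecting sink otherwise. All remaining transitions lead to
the initial state. In total there are $\ell+2L+8=n$ states.

Suppose that $M_{f,v}$ reads an entry $E(f',v')$ from its initial state. A factor
with $f'(i,a)=f(i,a)$ leads from $\lambda_{\ell+1}$ back to $\lambda_{\ell+1}$.
So for $f'=f$, the automaton goes on to compare $v'$ with $v$. For $f'\ne f$,
consider the first factor where the two maps differ.
\begin{itemize}
\item If $f'(i,a)>f(i,a)$, then the block $0^{f'(i,a)}$ leads past $\lambda_0$ to
  the initial state.
\item If $f'(i,a)<f(i,a)$, then the next $1$ leads to some $\lambda_{i'}$ with
  $i'\le\ell$, from which $0^{\ell+1}$ leads to the initial state.
\end{itemize}
The rest of the entry contains no $111$ and ends in $0$, so the automaton finishes
the entry in its initial state. Hence $M_{f,v}$ accepts $w_\theta$ iff
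$\theta(f)=v$.

Let $M_{w_\theta}=M_{f,\theta(f)}$ for uniformly random $f\in X$. Fix a word $z$.
For each $f$, there is at most one $v$ such that $M_{f,v}$ accepts $z$. So
$\Pr[M_{w_\theta}(z)=1]>1/(2Q)$ requires that $\theta$ takes this value at no
fewer than $h=\lceil N/(2Q)\rceil$ arguments. Since $|V|\ge16Q$, the number of
such $\theta$ is at most
\[
  \binom Nh|V|^{N-h}\le(2eQ)^h\,|V|^{N-h}\le2^{-h}|W|.
\]
Lemma~\ref{lem:repertoire} gives $S\ge h$.
\end{proof}

\begin{corollary}\label{cor:unbounded}
There is a constant $c_0$ such that for every query budget $Q$ with
$c_0n^2\log n\le Q\le2^{o(n)}$, the least number of bits with which a whole-word
learner wins $(n,\infty)$ is $n^{(k-1\pm o(1))n}$. This holds for deterministic
and for randomized learners, and against stateless teachers as well as against all
teachers.
\end{corollary}
\begin{proof}
A learner that wins $(n,\infty)$ wins $(n,m)$ for every $m$. So the lower bound is
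Theorem~\ref{thm:unbounded} with $\ell=(1-o(1))n$.

For the upper bound, run the halving algorithm~\cite{Littlestone88} in stages
$j=1,2,\dots$. Stage $j$ starts with the set of all languages whose minimal DFA has
exactly $j$ states. The learner submits a DFA for the pointwise majority of the
current set. Each counterexample removes at least half of the set, and the next
stage begins when the set is empty.

The $(j-1)!$ ways of numbering the non-initial states of a minimal DFA give
distinct automata. So stage $j$ starts with at most
$2^jj^{kj}/(j-1)!=j^{(k-1)j}2^{\CO(j)}$ languages. The learner stores $j$ and one
bit for each of them. It succeeds by stage $n$, after $\CO(n^2\log n)$ queries.
\end{proof}

\section{Related Work}
The state-based definitions of learners and teachers, and the notion of a
stateless teacher, are due to Wi\ss mann~\cite{Wissmann26}, who bounds the number
of queries and leaves the state sets unrestricted. The lower bounds of Kruger,
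Garhewal, and Vaandrager~\cite{KGV23} also count queries only. The closest result
on memory is the optimal linear space bound of TTT~\cite{IHS14}. It concerns the
data structure that remains after a counterexample has been processed.
Theorems~\ref{thm:sharp} and~\ref{thm:unbounded} show that no whole-word learner
with polynomially many queries can keep within such a bound throughout the game.
We know of no earlier lower bound on the memory of a DFA learner that grows with
the counterexample length, and of no earlier trade-off between the sizes of
learner and teacher.

Flammarion et al.~\cite{FPPSS26} study learners that read a stream of positive
examples of a regular language letter by letter. They show that identification in
the limit needs exponential memory, whereas polynomial memory suffices if every
example recurs infinitely often. The benefit of repetition resembles
Proposition~\ref{prop:search}(2). Their learners pose no queries, while the main
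difficulty in Theorem~\ref{thm:main} is that the learner can experiment with a
word as it passes by. Memory bounds in other learning models include those of
Raz~\cite{Raz16} for random samples and of Hopkins et al.~\cite{HKLM21} for
enriched queries. Braverman et al.~\cite{BLMMN26} restrict the choice of
counterexamples by a symmetry condition and study the resulting number of
equivalence queries. Gaps between deterministic algorithms and randomized
algorithms facing an adaptive adversary are known for other streaming problems;
see Stoeckl~\cite{Stoeckl22}.

Our upper bounds build on the counterexample analysis of~\cite{RS93} and the
candidate elimination of~\cite{VGRW22}. The idea of keeping no part of a
counterexample in the learner's data structure appears in
$L^\lambda$~\cite{HS22}. Polynomial fingerprints are standard, and the removal of
coins in Theorem~\ref{thm:trials}(2) follows Adleman's counting
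argument~\cite{Adleman78}.

\section{Conclusions and Future Work}
A learner with polynomially many queries can avoid storing its counterexamples if
it can stream them and if, in addition, it has private coins or the teacher has
few states. For moderate $(n,m)$, each of these two conditions is necessary:
without it, the memory is linear in the length of the counterexamples. Several
questions remain open.
\begin{itemize}
\item \textbf{The constant for streaming.} The threshold for deterministic
  streaming learners lies between $m/60$ and $(1+o(1))\,m\log k$ bits. We have not
  optimized the constants in Theorem~\ref{thm:main}, whose proof needs very large
  $n$, and we do not know whether streaming saves a constant factor.
\item \textbf{Fewer queries with coins.} The learner in
  Theorem~\ref{thm:trials}(1) uses a number of queries polynomial in $m$. Can
  memory and queries both be polynomial in $n$ and $\log m$?
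\item \textbf{Queries across counterexamples.} In
  Definition~\ref{def:streaming}, a guess empties the outbox, as it would if the
  teacher used the same system to test the hypothesis. Our proof does not cover
  learners that assemble one membership query from several counterexamples.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Adleman78} L.~Adleman. Two theorems on random polynomial time.
  \emph{FOCS}, 1978.
\bibitem{Angluin87} D.~Angluin. Learning regular sets from queries and
  counterexamples. \emph{Information and Computation} 75(2):87--106, 1987.
\bibitem{BLMMN26} M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim.
  Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
\bibitem{FPPSS26} N.~Flammarion, C.~Pabbaraju, H.~Papazov, M.~Stouras, and
  O.~Svensson. Space-efficient language generation in the limit.
  arXiv:2606.25777, 2026.
\bibitem{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded
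  random variables. \emph{Journal of the American Statistical Association}
  58(301):13--30, 1963.
\bibitem{HKLM21} M.~Hopkins, D.~Kane, S.~Lovett, and M.~Moshkovitz. Bounded
  memory active learning through enriched queries. arXiv:2102.05047, 2021.
\bibitem{HS22} F.~Howar and B.~Steffen. Active automata learning as black-box
  search and lazy partition refinement. In \emph{A Journey from Process Algebra
  via Timed Automata to Model Learning}, Springer, 2022.
\bibitem{IHS14} M.~Isberner, F.~Howar, and B.~Steffen. The TTT algorithm: a
  redundancy-free approach to active automata learning. \emph{Runtime
  Verification}, 2014.
\bibitem{KGV23} L.~Kruger, B.~Garhewal, and F.~Vaandrager. Lower bounds for
  active automata learning. \emph{ICGI}, PMLR 217, 2023.
\bibitem{Littlestone88} N.~Littlestone. Learning quickly when irrelevant
  attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}
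  2(4):285--318, 1988.
\bibitem{Raz16} R.~Raz. Fast learning requires good memory: a time-space lower
  bound for parity learning. \emph{FOCS}, 2016.
\bibitem{RS93} R.~L.~Rivest and R.~E.~Schapire. Inference of finite automata
  using homing sequences. \emph{Information and Computation} 103(2):299--347,
  1993.
\bibitem{Sauer72} N.~Sauer. On the density of families of sets. \emph{Journal of
  Combinatorial Theory, Series A} 13(1):145--147, 1972.
\bibitem{Schwartz80} J.~T.~Schwartz. Fast probabilistic algorithms for
  verification of polynomial identities. \emph{Journal of the ACM}
  27(4):701--717, 1980.
\bibitem{Stoeckl22} M.~Stoeckl. Streaming algorithms for the missing item finding
  problem. arXiv:2211.05170, 2022.
\bibitem{VGRW22} F.~Vaandrager, B.~Garhewal, J.~Rot, and T.~Wi\ss mann. A new
  approach for active automata learning based on apartness. \emph{TACAS}, 2022.
\bibitem{Wissmann26} T.~Wi\ss mann. Formalized run-time analysis of active
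  learning -- coalgebraically in Agda. arXiv:2602.16427, 2026.
\end{thebibliography}

\end{document}
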